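\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}

\newcommand{\FOtwo}{\mathit{FO}^2}
\newcommand{\StwoFOtwo}{\mathit{S}^2\mathit{FO}^2}
\newcommand{\StwoRU}{\mathit{S}^2\mathit{RU}}
\newcommand{\Pone}{\#\mathrm{P}_1}
\newcommand{\pS}{\mathsf{S}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\down}{\operatorname{down}}
\newcommand{\pre}{\mathsf{pre}}
\newcommand{\suf}{\mathsf{suf}}
\newcommand{\off}{\mathsf{off}}

\title{Hard Two-Literal Theories for\\ First-Order Probabilistic Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The domain-liftable classes $\StwoFOtwo$ and $\StwoRU$ are built from theories that have one binary predicate and two literals in every clause. We show that the bound on the arity cannot be raised unless $\Pone\subseteq\mathrm{FP}$. We give five two-literal clauses over one ternary predicate and two populations whose unweighted model count is $\Pone$-complete, and whose weighted count is $\Pone$-hard for every fixed choice of positive rational weights. We also classify single two-literal clauses over one ternary predicate and one population, when variables may coincide and the weights are part of the input. Up to symmetry, $\neg\pS(x,y,z)\vee\neg\pS(y,z,v)$ is $\Pone$-hard and every other clause is domain-liftable. Along the way, we prove that counting the labelled tournaments with given numbers of vertices and cyclic triangles is $\Pone$-complete. All reductions are polynomial-time Turing reductions.
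\end{abstract}

\section{Introduction}
Inference in many statistical relational models reduces to weighted first-order model counting (WFOMC). A theory is \emph{domain-liftable} if this count can be computed in time polynomial in the number of individuals. The two-variable fragment $\FOtwo$ is domain-liftable \cite{vdb11,vdb14}. So are its extensions by counting quantifiers \cite{kuz21} and by a linear order \cite{tk23}, and the uniform one-dimensional fragment \cite{kl18}.

Kazemi, Kimmig, Van den Broeck and Poole \cite{kkvp} obtained liftable classes by limiting the number of \emph{literals}. Using domain recursion, they lifted theories with a single binary predicate and two literals per clause, and from these they built the classes $\StwoFOtwo$ and $\StwoRU$. Their Lemma~1 is worded without a bound on the arity, although it is proved and used only for binary predicates. Domain recursion applies at every arity, and it has since been generalized and automated \cite{db23}. It is therefore natural to ask whether the lemma holds for ternary predicates.

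The known lower bounds do not answer this question. Beame et al.\ \cite{beame} constructed a $\Pone$-hard three-variable sentence and a $\Pone$-hard single clause. Hardness is also known for $\FOtwo$ with two linear orders \cite{kuang,toth26}, and for one variable with two unary functions \cite{kuz26}. Each of these constructions writes a universal machine or a tiling system into the sentence, using many predicates. There are only finitely many constant-free two-literal theories over one ternary predicate, and they offer no such means of describing a machine.

We show that one of these theories is nevertheless hard. It has five clauses and two populations, follows the conventions of \cite{kkvp}, and is hard with all weights equal to one. Next, we prove that a single two-literal clause over a ternary predicate can be hard, when variables may coincide and the weights are part of the input. We determine all clauses of this kind over one population that are hard, and lift the rest. In both results the tiling system is encoded in the population sizes.

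Our proofs use several existing ideas. We start from a tiling problem of Kuang et al.\ \cite{kuang}, which we rewrite as a bounded form of Post's correspondence problem. Our signed sums use the cancellation behind Skolemization for WFOMC \cite{vdb14}, and we use interpolation as in \cite{valiant,kuz21}. Counting fixed points of a $p$-group modulo $p$ is classical. It has been applied to finite topologies \cite{kizmaz}, and in reductions for homomorphism counting \cite{fj15} and for matrices with prescribed margins \cite{margins}. We combine it with Kronecker substitution to recover unary predicates that the theory does not contain.

\section{Background and Notation}
A \textbf{population} is a finite set of individuals. Every logical variable and every argument position of a predicate is typed with a population. A \textbf{clause} is a universally quantified disjunction of literals without constants, and a \textbf{theory} is a finite set of clauses. Each predicate has a weight $w$ for its true ground atoms and a weight $\bar w$ for its false ones. The weight of a model is the product of the weights of its ground atoms, and the \textbf{WFOMC} is the sum of the weights of all models. The count is \textbf{unweighted} if all weights are one.

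Under the \textbf{distinct reading}, which is that of \cite{kkvp}, different variables of a clause denote different individuals. Under the \textbf{standard reading} they may coincide. Ground atoms that occur in no ground clause contribute a known factor, and we omit them. We write $[\psi]$ for $1$ if $\psi$ holds and $0$ otherwise.

\subsection{Hardness}\label{sec:hard}
The class $\Pone$ consists of the functions in $\#\mathrm P$ with unary input \cite{valiant}. All sizes below are given in unary, and a fixed number of them may be paired into one unary input. Hardness refers to polynomial-time Turing reductions. A theory that is $\Pone$-hard at fixed weights is not domain-liftable unless $\Pone\subseteq\mathrm{FP}$, which would imply $\mathrm E=\mathrm{NE}$ (see \cite{kuang}).

We rely on two published results.

\paragraph{Two Variables} For a fixed $\FOtwo$ sentence with equality, the WFOMC is computable in time polynomial in the population size and the bit length of the rational weights \cite{vdb14,beame}.

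\paragraph{Tilings} There are a finite set $\mathcal T$, relations $R_H,R_V\subseteq\mathcal T^2$ and tiles $t_1,\dots,t_4\in\mathcal T$ for which the following problem is $\Pone$-hard \cite[Lemma~3.2]{kuang}. Given $n,m\ge1$, let $L=n+m+2$. Count the $L\times L$ arrays over $\mathcal T$ with first row $t_1t_2t_3^nt_4^m$ in which each tile and its right neighbour form a pair in $R_H$, and each tile and its lower neighbour form a pair in $R_V$.

\subsection{Tournaments}
A \textbf{tournament} has exactly one arc between any two vertices. It is \textbf{transitive} if it has no cyclic triangle. We then view it as a linear order in which $x\to y$ means that $x$ precedes $y$.

A \textbf{coloured set} is a finite set $V$ with a map $c$ to a fixed finite set $C$ of colours. We write $V_a$ for the class of colour $a$, and $V_A=\bigcup_{a\in A}V_a$ for $A\subseteq C$. As an input, $V$ is given by its class sizes. In a tournament on $V$, the vector $d(y)\in\mathbb Z^C$ has as its entry $d_a(y)$ the number of $x\in V_a$ with $x\to y$.

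\section{Counting Tournaments by Cyclic Triangles}
Both of our lower bounds come from one problem about coloured tournaments.

\begin{definition}
A \textbf{system} consists of a colour set $C=C_0\sqcup C_1\sqcup C_2$ and, for each $b\in C$, an integer polynomial $g_b$ of degree at most two on $\mathbb Z^C$. A tournament on a coloured set $V$ is \textbf{admissible} if it is transitive on $V_{C_i\cup C_j}$ for all $i\ne j$, and
\[
\sum_{y\in V}g_{c(y)}(d(y))=0 .
\]
\end{definition}

An admissible tournament spells three words and interleaves each two of them. The three interleavings need not come from a common order. This freedom lets us compare a word with a shifted copy of itself, and so compare consecutive rows of a tiling.

\begin{proposition}\label{prop:adm}
There is a fixed system for which counting the admissible tournaments on a given coloured set is $\Pone$-hard.
\end{proposition}

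Next we remove the colours. Let $K_n(t)=\sum_D t^{\mathrm{cyc}(D)}$, where $D$ ranges over the tournaments on $\{1,\dots,n\}$ and $\mathrm{cyc}(D)$ is the number of cyclic triangles. For a coloured set $V$, let
\[
K_V(\mathbf z)=\sum_D\prod_\mu z_\mu^{\mathrm{cyc}_\mu(D)} .
\]
Here $\mu$ ranges over the multisets of three colours, and $\mathrm{cyc}_\mu(D)$ counts the cyclic triangles with colours $\mu$.

\begin{proposition}\label{prop:col}
For every fixed colour set, computing $K_V$ reduces in polynomial time to computing the polynomials $K_n$.
\end{proposition}

\begin{example}
We have $K_3(t)=6+2t$ and
\[
K_5(t)=120+120t+240t^2+240t^3+280t^4+24t^5 .
\]
Modulo $3$, only the tournaments fixed by a rotation of three chosen vertices contribute to $K_5$. These three act as a single vertex whose triangles count three times. Accordingly $K_5(t)\equiv K_3(t^3)K_3(t)\equiv t^4\pmod 3$. In the proof, blocks whose sizes are different powers of a prime represent different colours.
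\end{example}

\begin{theorem}\label{thm:triads}
Given $n$ and $k$ in unary, counting the tournaments on $\{1,\dots,n\}$ with exactly $k$ cyclic triangles is $\Pone$-complete.
\end{theorem}

After normalization, these counts are the distribution of circular triads that Kendall and Babington Smith \cite{kendall} used to test the consistency of paired comparisons.

\section{A Ternary Predicate Makes Two-Literal Theories Hard}
\textbf{The League Theory:} Let $x,y,z,v$ range over a population of $n$ players and $d,d'$ over a population of $m$ days. Read $\pS(x,y,d)$ as ``$x$ beats $y$ on day $d$''. The league theory has the following clauses, under the distinct reading:
\begin{align}
&\neg\pS(x,y,d)\vee\neg\pS(y,x,d')\label{c1}\\
&\neg\pS(x,y,d)\vee\neg\pS(y,x,d)\label{c2}\\
&\neg\pS(x,y,d)\vee\neg\pS(x,z,d)\label{c3}\\
&\neg\pS(x,y,d)\vee\neg\pS(z,y,d)\label{c4}\\
&\neg\pS(x,y,d)\vee\neg\pS(z,v,d)\label{c5}
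\end{align}
Thus all games between two players have the same winner, nobody wins twice or loses twice on one day, and any two games on the same day share a player.

\begin{theorem}\label{thm:league}
For all fixed positive rational weights $w,\bar w$, computing the WFOMC of the league theory from $n$ and $m$ is $\Pone$-hard. Its unweighted count is $\Pone$-complete.
\end{theorem}

Every clause has exactly two different literals of $\pS$, and no atom repeats a variable. The league theory therefore meets every requirement of $\StwoFOtwo$ and $\StwoRU$ except the arity of $\pS$. Neither class remains liftable when that arity is raised to three, unless $\Pone\subseteq\mathrm{FP}$.

\section{The Shift Clause: A Hard Theory with One Clause}
In this section we use the standard reading. The \textbf{shift clause} is
\[
\forall x,y,z,v\in\Delta:\ \neg\pS(x,y,z)\vee\neg\pS(y,z,v).
\]
Its models are the independent sets of the de Bruijn graph on words of length three, where a vertex with a loop cannot be chosen. A \textbf{variant} of a clause is obtained by renaming variables, exchanging the literals, permuting the argument positions of $\pS$, or reversing both signs.

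\begin{theorem}\label{thm:shift}
Let $\varphi$ be a clause with two literals over one ternary predicate and one population, under the standard reading. Let the rational weights be part of the input. If $\varphi$ is a variant of the shift clause, its WFOMC is $\Pone$-hard. Otherwise its WFOMC is computable in polynomial time.
\end{theorem}

A fourth argument can take the place of the weights.

\begin{proposition}\label{prop:four}
Let $x,y,z,v$ range over one population and $d,d'$ over another. Under the standard reading, the unweighted count of $\neg\pS(x,y,z,d)\vee\neg\pS(y,z,v,d')$ is $\Pone$-complete.
\end{proposition}

\section{Discussion}
The shift clause is minimal in both length and arity. A clause with one literal is trivial, and a two-literal clause over predicates of arity at most two can be written in $\FOtwo$. The negation of the shift clause is a conjunctive query with two atoms. With two different predicates, this query would be tractable by the theorem of Beame et al.\ \cite{beame} on $\gamma$-acyclic queries without self-joins. Thus one self-join is enough to make such a query hard, when the weights are part of the input.

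Our results have three limitations. We do not know whether the ternary shift clause is hard at a fixed rational weight. We classify single clauses only, and a classification of all ternary two-literal theories would have to decide the complexity of counting partial Latin squares. Finally, our reductions have very large polynomial degree, so they give no information about small populations.

\section{Conclusion}
Unless $\Pone\subseteq\mathrm{FP}$, the two-literal condition behind $\StwoFOtwo$ and $\StwoRU$ stops guaranteeing liftability at arity three, even for unweighted counting. Under this assumption no additional inference rule can lift the league theory. Liftable classes of higher arity must also restrict how the two literals share their variables, and Theorem~\ref{thm:shift} gives the restriction needed for a single ternary clause.

\section{Proofs of the Theorems, Propositions, and Lemma}

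\subsection{Common Tools}\label{sec:tools}
\paragraph{Fixed Points} Suppose a $p$-group acts on a finite set and preserves a function from that set to $\mathbb Z[t]$. Every nontrivial orbit has size divisible by $p$. Hence the sum of the function is congruent modulo $p$ to its sum over the fixed points.

\paragraph{Chinese Remaindering} An integer of absolute value at most $2^b$ is determined by its residues modulo the first $b+2$ primes above a threshold $h$. By Chebyshev's bounds, these primes are polynomially bounded in $b+h$. So it suffices to compute our counts modulo each prime $p$ above a polynomial threshold, in time polynomial in $p$ and the input.

\paragraph{Blow-Ups} Let $V$ be a coloured set, with colours numbered $1,2,\dots$, and let $p>|V|^3$ be an odd prime. Replace each $x\in V$ by a \textbf{block}, a copy of the cyclic group of order $s_x=p^{4^{c(x)}}$. The product of these groups is a $p$-group, which acts by translating each block separately. The total size $N=\sum_xs_x$ is polynomial in $p$, since the colour set is fixed.

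The number $k(\mu)=4^a+4^b+4^{b'}$ determines the multiset $\mu=\{a,b,b'\}$. If $x,y,z$ have colours $\mu$, then $s_xs_ys_z=p^{k(\mu)}$. By the uniqueness of base-$p$ expansions, the substitution
\begin{equation}\label{eq:sub}
z_\mu\mapsto t^{p^{k(\mu)}}
\end{equation}
can be inverted on polynomials of degree less than $p$ in each variable.

\begin{lemma}\label{lem:mom}
Work over $\mathbb Q$ or $\mathbb F_p$, and let $\Omega$ be a finite set. Suppose each $\omega\in\Omega$ has a coefficient $\xi_\omega$, which may be a polynomial in variables other than $u$, and a polynomial
\[
F_\omega(u)\equiv F_*(u)+f_\omega u^k\pmod{u^{k+1}} .
\]
Suppose that $F_*$ is known and that every $f_\omega$ lies in a known list of distinct values $\lambda_0,\dots,\lambda_B$. Given $\sum_\omega\xi_\omega F_\omega^r$ modulo $u^{kB+1}$ for $0\le r\le B$, we can compute all the sums $\sum_{\omega:f_\omega=\lambda_i}\xi_\omega$ in polynomial time.
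\end{lemma}
\begin{proof}
The binomial theorem gives $\sum_\omega\xi_\omega(F_\omega-F_*)^r$ modulo $u^{kB+1}$. Its coefficient of $u^{kr}$ is $\sum_\omega\xi_\omega f_\omega^r$. For $0\le r\le B$, these values form a nonsingular Vandermonde system in the required sums.
\end{proof}

We also apply the lemma to sums $\sum_\omega\xi_\omega\prod_jF_{j,\omega}(u_j)^{r_j}$ with a fixed number of factors. We treat one factor at a time, restricting $\Omega$ to the values chosen in earlier rounds. Each round multiplies the number of queries by a polynomial.

\subsection{Proof of Proposition~\ref{prop:adm}}
\begin{proof}
\emph{From tilings to words.} Let $\Sigma=\mathcal T\times\{1,2,3,4\}$, and call the second component the \emph{zone}. The \emph{states} are a start state $q_0$ and the triples $(t,i,\rho)$ with $(t,i)\in\Sigma$ and $\rho\in\{1,2,3\}$. The value $\rho$ will mark the first row, the middle rows and the last row. Write $\varepsilon$ for the empty word.

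The alphabet $\Gamma$ consists of the triples $\gamma=(q,q',\nu)$, with source state $q$ and target state $q'=(t,i,\rho)$, that satisfy the following conditions.
\begin{itemize}
\item If $\rho=1$, then $t=t_i$ and $\nu=\varepsilon$. Otherwise $\nu=(t',i)$ for some $t'$ with $(t',t)\in R_V$.
\item If $q=(t^-,i^-,\rho^-)$, then $\rho^-\le\rho$. Moreover, $i^-\le i$ if $\rho=1$, and $(t^-,t)\in R_H$ if $i\ne1$.
\end{itemize}
Put $\up(\gamma)=\nu$. Put $\down(\gamma)=(t,i)$ if $\rho<3$, and $\down(\gamma)=\varepsilon$ otherwise. Extend both maps to words by concatenation. A word $W\in\Gamma^*$ is \emph{valid} if its letters form a walk starting at $q_0$ and $\up(W)=\down(W)$.

Consider the valid words of length $L^2$ that have $L$ letters with $\rho=3$, and have $1,1,n,m$ letters with $\rho=1$ in the zones $1,2,3,4$ respectively. In such a word, the first $L$ letters have $\rho=1$ and spell $t_1t_2t_3^nt_4^m$, and the last $L$ letters have $\rho=3$. The equation $\up(W)=\down(W)$ then says that the component $\nu$ of letter $j+L$ is the tile and zone of letter $j$.

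Write $W$ in rows of length $L$. The vertical constraints hold, and zones are constant along columns. Hence zone~$1$ is exactly the first column, and the horizontal constraints hold too. Conversely, each tiling determines exactly one such word. There are polynomially many vectors of letter counts, so it is $\Pone$-hard to count the valid words with given letter counts.

\emph{From words to tournaments.} Let $C_0=\Gamma$, and let $C_1$ and $C_2$ be copies of $\Sigma$. The letter counts of $W$ determine those of $\up(W)$ and $\down(W)$. If the latter two differ, there is no valid word. Otherwise use the three count vectors as the class sizes for $C_0,C_1,C_2$, and put $U_i=V_{C_i}$. A tournament that is transitive on each $U_i\cup U_j$ consists of three linear orders and one interleaving of each pair of them. Let $W_i$ be the word of colours along $U_i$.

For each $y\in U_0$ and each state $q$, impose
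\begin{equation}\label{eq:walk}
[q=q_0]+\sum_{\gamma\in\Gamma}d_\gamma(y)\bigl([\mathrm{target}(\gamma)=q]-[\mathrm{source}(\gamma)=q]\bigr)=[\mathrm{source}(c(y))=q].
\end{equation}
If the letters before $y$ form a walk from $q_0$, the left side is the indicator of its final state. By induction, these equations hold exactly when $W_0$ is a walk from $q_0$.

Next let $f:C_i\to C_j\cup\{\varepsilon\}$ be one of three maps: $\up$ from $C_0$ to $C_1$, $\down$ from $C_0$ to $C_2$, or the identity from $C_1$ to $C_2$. For each $y\in U_i\cup U_j$ and each $b\in C_j$, impose
\begin{equation}\label{eq:copy}
\sum_{a:f(a)=b}d_a(y)-d_b(y)=[c(y)=b].
\end{equation}
These equations hold if the order on $U_i\cup U_j$ spells $W_i$ with $f(a)$ inserted immediately after each letter $a$.

Conversely, suppose they hold, and let $y$ be the $l$-th element of $U_j$. Summing \eqref{eq:copy} over $b$ shows that exactly $l$ letters of $W_i$ with nonempty image precede $y$. The individual equations then show that the first $l$ letters of $f(W_i)$ and of $W_j$ have the same letter counts. This holds for every $l$ and the two words have equal length, so $W_j=f(W_i)$. For $y\in U_i$, the equations determine how many elements of $U_j$ precede $y$. The interleaving is therefore the one just described.

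Equations \eqref{eq:walk} and \eqref{eq:copy} are affine in $d(y)$, with coefficients depending only on $c(y)$. Let $g_b$ be the sum of the squared differences between their two sides, over all equations imposed on a vertex of colour $b$. This is a fixed system. A tournament is admissible exactly when $W_0$ is valid and the other words and interleavings are as described. Each valid word thus gives $\prod_a|V_a|!$ admissible tournaments, and there are no others.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:col}}
\begin{proof}
Blow up $V$. A tournament fixed by the group consists of a tournament on $V$, which directs all arcs between different blocks, and a translation-invariant tournament in each block. No cyclic triangle has exactly two vertices in one block. A cyclic triangle $xyz$ of $V$ gives $s_xs_ys_z$ cyclic triangles. By the fixed-point argument for a single block, the invariant tournaments on a block of size $s$ have generating polynomial congruent to $K_s(t)$. Therefore
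\[
K_N(t)\equiv K_V\bigl((t^{p^{k(\mu)}})_\mu\bigr)\prod_{x\in V}K_{s_x}(t)\pmod p .
\]
Each $K_s$ is nonzero in $\mathbb F_p[t]$, because $K_s(1)$ is a power of two. We obtain $K_N$ and the $K_{s_x}$ from the oracle, divide in $\mathbb F_p[t]$, and invert \eqref{eq:sub}. This gives $K_V$ modulo $p$. Its coefficients are at most $2^{|V|^2}$, so Chinese remaindering completes the reduction.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:triads}}
\begin{proof}
Membership in $\Pone$ is immediate. By Proposition~\ref{prop:col}, it suffices to count the admissible tournaments of Proposition~\ref{prop:adm} using the polynomials $K_V$ for some larger fixed colour set.

Add to $V\ne\emptyset$ one vertex $o$ with its own colour, also written $o$. Put $V'=V\cup\{o\}$ and $v=|V'|$. Let $E$ be a set of unordered pairs of colours of $V'$, where a pair may repeat a colour. For a tournament $D$ on $V'$, let $D_E$ consist of the arcs whose end colours form a pair in $E$. Let $\pi_E(D)$ be the number of directed two-arc paths in $D_E$. The \emph{signature} of $D$ is the vector $(\pi_E(D))_E$. It has fixed length and entries at most $v^3$.

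\emph{Counting tournaments by signature.} For each $E$, add $r_E$ vertices of a new colour $h_E$, and let $r=\sum_Er_E$. Set $z_\mu=1+u_E$ if $\mu=\{h_E,a,b\}$ with $ab\in E$, and set all other variables to $1$. A new vertex $h$ with out-neighbourhood $O\subseteq V'$ forms a cyclic triangle with $x\to y$ exactly when this arc leaves $O$. The polynomial of the enlarged set therefore becomes
\[
2^{\binom r2}\sum_D\prod_EF_{E,D}(u_E)^{r_E},\qquad
F_{E,D}(u)=\sum_{O\subseteq V'}(1+u)^{\#\{\text{arcs of }D_E\text{ leaving }O\}} .
\]
The undirected graph underlying $D_E$ depends only on the class sizes. Hence so do the coefficients of $u^0$ and $u^1$ in $F_{E,D}$. Two different arcs both leave $O$ for $2^{v-4}$ sets $O$ if they are disjoint, for $2^{v-3}$ sets if they share their head or their tail, and for no set if they form a directed path. The coefficient of $u^2$ is thus a known number minus $2^{v-3}\pi_E(D)$. Lemma~\ref{lem:mom} gives the number of tournaments with each signature.

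\emph{Reading admissibility from the signature.} If $E$ consists of the pairs containing $o$, then $\pi_E=0$ exactly when $o$ is a source or a sink. Reversing all arcs preserves the signature. So we keep these signatures and halve their counts, and from now on $o$ is a source.

A transitive triangle contains one directed two-arc path, and a cyclic triangle contains three. If $E$ consists of all pairs from $A\subseteq C$, then $D$ is transitive on $V_A$ exactly when $\pi_E=\binom{|V_A|}3$. We keep the signatures that pass this test for the three sets $A=C_i\cup C_j$.

Fix $b\in C$ and put $n_a=|V'_a|-[a=b]$. For colours $a\ne a'$, an $ab$-arc and an $a'b$-arc can meet only in $V_b$. Hence
\[
\pi_{\{ab,a'b\}}-\pi_{\{ab\}}-\pi_{\{a'b\}}
=\sum_{y\in V_b}\Bigl(d_a(y)\bigl(n_{a'}-d_{a'}(y)\bigr)+d_{a'}(y)\bigl(n_a-d_a(y)\bigr)\Bigr).
\]
Taking $a'=o$, for which $d_o(y)=n_o=1$, gives $\sum_{y\in V_b}d_a(y)$. The same identity then gives $\sum_{y\in V_b}d_a(y)d_{a'}(y)$ for all $a\ne a'$ in $C$.

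It remains to find the sums of squares. Since $V_b$ is linearly ordered, $d_b$ takes the values $0,\dots,|V_b|-1$ on it. For $a\ne b$, the set $V_a\cup V_b$ is linearly ordered. Counting its increasing triples with colours $a,a,b$ in two ways gives
\[
\sum_{y\in V_b}\binom{d_a(y)}2=\sum_{x\in V_a}d_a(x)\bigl(|V_b|-d_b(x)\bigr),
\]
and the right side is already known.

We can therefore evaluate $\sum_{y\in V}g_{c(y)}(d(y))$ from the signature in polynomial time. Adding the halved counts of the remaining signatures on which it vanishes gives the number of admissible tournaments.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:league}}
\begin{proof}
The unweighted count is clearly in $\Pone$. After dividing by a known power of $\bar w$, we may assume that $\bar w=1$ and $w=w_1/w_2$ with positive integers $w_1,w_2$.

\emph{A signed sum.} View the games of one day as arcs from winners to losers. By \eqref{c2}--\eqref{c4}, they form disjoint directed paths and directed cycles of length at least three. By \eqref{c5}, any two of the arcs meet. So these four clauses say that the set of arcs is empty or is a \emph{piece}: a single arc, a directed two-arc path on three vertices, or a cyclic triangle. Clause \eqref{c1} adds that the union over all days contains no two opposite arcs.

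An \emph{oriented graph} $G$ has no loops and at most one arc between any two vertices. Let $\sgn(G)=(-1)^j$, where $j$ is the number of non-adjacent pairs. For a set $A$ of arcs,
\begin{equation}\label{eq:sign}
\sum_{G\supseteq A}\sgn(G)=[A\text{ has no two opposite arcs}],
\end{equation}
because each pair not used by $A$ contributes $1+1-1=1$. Put $a_j=w_1^jw_2^{3-j}$ for $j=1,2,3$, and let $X(G)=\sum_Ha_{|H|}$, summed over the pieces $H\subseteq G$. By \eqref{eq:sign}, the WFOMC equals
\[
\sum_G\sgn(G)\bigl(1+X(G)/w_2^3\bigr)^m .
\]
The value $X(G)$ is an integer between $0$ and $B_n=(a_1+a_2+a_3)n^3$. The queries $m=1,\dots,B_n+1$ form a nonsingular Vandermonde system. For every $n$, they give the polynomial
\[
Z_n(t)=\sum_G\sgn(G)\,t^{X(G)} .
\]

\emph{Isolating the tournaments.} Fix a set $V_0$ of $n\ge3$ vertices and a prime $p>B_n$. Add $r$ blocks of $p$ vertices each, and let $\mathbb Z_p^r$ rotate the blocks independently. A fixed oriented graph $G$ consists of
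\begin{itemize}
\item an oriented graph $G_0$ on $V_0$;
\item for each block $i$, an \emph{attachment} $\tau_i$, that is, an invariant choice of the arcs within the block and between the block and $V_0$;
\item for each two blocks, all arcs in one direction, all arcs in the other, or none.
\end{itemize}
A piece has fewer than $p$ vertices, so a piece meeting exactly $j$ blocks has an orbit of size $p^j$. Write $p\,\delta(G_0,\tau_i)$ for the contribution to $X(G)$ of the pieces that meet block $i$ and no other block. Then
\[
X(G)\equiv X(G_0)+p\sum_i\delta(G_0,\tau_i)\pmod{p^2}.
\]
The three choices between two blocks have signs $1,1,-1$ and do not affect this residue. In the ring $\mathbb F_p[t]/(t^{p^2}-1)$ we therefore have
\[
Z_{n+rp}(t)=\sum_{G_0}\sgn(G_0)\,t^{X(G_0)}F_{G_0}(t^p)^r,\qquad
F_{G_0}(Y)=\sum_\tau\sgn(\tau)\,Y^{\delta(G_0,\tau)},
\]
where $\sgn(\tau)$ is the sign contributed by the pairs that $\tau$ decides.

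Put $u=t^p-1$. The ring is a free module over $\mathbb F_p[u]/(u^p)$ with basis $1,t,\dots,t^{p-1}$. Since $0\le X(G_0)<p$, for every $j$ we can read off
\begin{equation}\label{eq:read}
\sum_{G_0:X(G_0)=j}\sgn(G_0)\,F_{G_0}(1+u)^r\qquad\text{in }\mathbb F_p[u]/(u^p).
\end{equation}

We now compute the first two coefficients of $F_{G_0}(1+u)$. The pairs decided by an attachment fall into orbits of odd size $p$. Each orbit has three invariant states, with signs $1,1,-1$. As in \eqref{eq:sign}, the signed number of attachments containing given arcs is $1$ if the rotations of these arcs include no two opposite arcs, and $0$ otherwise. In particular $F_{G_0}(1)=1$.

Expand $F'_{G_0}(1)=\sum_\tau\sgn(\tau)\delta(G_0,\tau)$ over the orbits of pieces that meet the block. The pieces with no arc inside $V_0$ contribute a number $\kappa$ independent of $G_0$. We can compute $\kappa$ by listing these pieces. Every other contributing piece contains exactly one arc $x\to y$ of $G_0$ and one vertex $h$ of the block. Each such arc gives three orbits: the path $h\to x\to y$, the path $x\to y\to h$, and the cyclic triangle. If $e(G_0)$ is the number of arcs of $G_0$, it follows that
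\[
F_{G_0}(1+u)\equiv1+\bigl(\kappa+(2a_2+a_3)e(G_0)\bigr)u\pmod{u^2}.
\]
Both $2a_2+a_3$ and $\binom n2$ are positive and smaller than $p$. So different values of $e(G_0)$ give different coefficients modulo $p$, and Lemma~\ref{lem:mom} applies to \eqref{eq:read} with $k=1$ and $B=\binom n2$. Selecting $e(G_0)=\binom n2$ gives, modulo $p$, the number of tournaments with $X=j$. Chinese remaindering gives this number exactly.

Finally, a tournament $D$ has $\binom n3+2\,\mathrm{cyc}(D)$ directed two-arc paths, so
\[
X(D)=a_1\binom n2+a_2\binom n3+(2a_2+a_3)\,\mathrm{cyc}(D).
\]
We have thus computed $K_n(t)$, which is $\Pone$-hard by Theorem~\ref{thm:triads}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}: Hardness}
\begin{proof}
Variants have the same WFOMC up to exchanging $w$ and $\bar w$, so consider the shift clause with $\bar w=1$. Interpolation in $w$ gives its WFOMC on $n$ individuals as a polynomial $J_n(t)$ in $t=1+w$.

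\emph{A signed sum.} Write triples as words. A set of words over $V$ is a model exactly when no pair in $V^2$ is both a prefix and a suffix of its words. For one pair, the indicator of this condition is
\begin{equation}\label{eq:ie}
[\text{not a suffix}]+[\text{not a prefix}]-[\text{neither a prefix nor a suffix}].
\end{equation}
Call the three terms $\pre$, $\suf$ and $\off$. Expanding the product over all pairs gives a sum over maps $\sigma:V^2\to\{\pre,\suf,\off\}$, with sign $\sgn(\sigma)=(-1)^{|\sigma^{-1}(\off)|}$. The map $\sigma$ \emph{allows} $xyz$ if $\sigma(x,y)=\pre$ and $\sigma(y,z)=\suf$.

Suppose $V$ is coloured and each word with colour multiset $\mu$ has weight $z_\mu-1$. The weighted number of models is then
\[
J_V(\mathbf z)=\sum_\sigma\sgn(\sigma)\prod_\mu z_\mu^{T_\mu(\sigma)},
\]
where $T_\mu(\sigma)$ counts the allowed words with colours $\mu$. With one colour this is $J_n(t)$.

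\emph{Recovering colours.} Blow up $V$ and consider the signed sum for $J_N(t)$. A fixed map $\sigma$ is constant on the product of any two different blocks. Within the block of $x$ it has the form $\sigma(i,j)=f_x(j-i)$. The number of allowed words is
\[
\sum_j\#\{i:\sigma(i,j)=\pre\}\cdot\#\{k:\sigma(j,k)=\suf\}.
\]
This number and the sign depend on $f_x$ only through how often it takes each value. Translating the arguments of the functions $f_x$ is therefore a second $p$-group action that preserves both. At its fixed points every $f_x$ is constant, so these fixed points are the blow-ups of the maps on $V^2$. Blowing up preserves the sign, since block sizes are odd. Hence
\[
J_N(t)\equiv J_V\bigl((t^{p^{k(\mu)}})_\mu\bigr)\pmod p .
\]
The coefficients of $J_V$ have absolute value at most $3^{|V|^2}$. Inverting \eqref{eq:sub} and Chinese remaindering give $J_V$ for any fixed colour set.

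\emph{Counting maps by signature.} Take an instance $V$ of Proposition~\ref{prop:adm}. As before, add a vertex $o$ with its own colour to form $V'$, and let $E$ range over the sets of unordered pairs of colours of $V'$. An \emph{$E$-pair} is an ordered pair $(x,y)\in V'^2$, possibly with $x=y$, whose colours form a pair in $E$.

For a map $\sigma$ on $V'^2$ and a new letter $h$, define a bipartite graph $H_E(\sigma)$. One side has a vertex $xhy$ for every $E$-pair $(x,y)$. The other side has a vertex $xyh$ for every $E$-pair with $\sigma(x,y)=\pre$, and a vertex $hxy$ for every $E$-pair with $\sigma(x,y)=\suf$. The edges join $xyh$ to $yhz$, and $zhx$ to $hxy$. Let $F_{E,\sigma}$ be the independence polynomial of this graph.

For each $E$ and each $j\in\{1,2,3\}$, add $r_{E,j}$ letters of a new colour. Give weight $u_{E,j}$ to the words consisting of one such letter and the two letters of an $E$-pair. Give weight $0$ to all other words containing a new letter. Apply \eqref{eq:ie} only to the pairs in $V'^2$. Every remaining conflict is between two words containing the same new letter, and is an edge of the corresponding graph $H_E(\sigma)$. The weighted number of models, which we can compute, is therefore
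\[
\sum_\sigma\sgn(\sigma)\prod_\mu z_\mu^{T_\mu(\sigma)}\prod_{E,j}F_{E,\sigma}(u_{E,j})^{r_{E,j}} .
\]
The \emph{signature} of $\sigma$ consists of all $T_\mu(\sigma)$ and the coefficients of $u,u^2,u^3$ in all $F_{E,\sigma}$. Its entries are polynomially bounded nonnegative integers. For each $E$, apply Lemma~\ref{lem:mom} to factor $j$ with $k=j$, in the order $j=1,2,3$. This gives the signed number of maps with each signature.

A bipartite graph with $v$ vertices and $e$ edges has
\[
v,\qquad\binom v2-e,\qquad\binom v3-e(v-2)+\sum_x\binom{\deg x}2
\]
independent sets of sizes $1$, $2$ and $3$. So the signature determines the number of vertices, the number of edges and the sum of squared degrees of each $H_E(\sigma)$.

\emph{Reading moments from the signature.} The vertex counts tell us how many $E$-pairs are $\off$. Keep the signatures for which the $\off$ pairs are exactly the $2|V|+1$ pairs containing $o$. For $y\in V$ define $\alpha(y),\beta(y)\in\mathbb Z^C$ by
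\[
\alpha_a(y)=\#\{x\in V_a:\sigma(x,y)=\pre\},\qquad
\beta_a(y)=\#\{z\in V_a:\sigma(y,z)=\suf\}.
\]
Write $\alpha_A$ and $\beta_A$ for their sums over $a\in A$.

Fix $b\in C$ and $A\subseteq C$, and let $E=\{ab:a\in A\}$. Adding the pair $bo$ to $E$ adds to $H_E(\sigma)$ the vertices $yho$ and $ohy$ for $y\in V_b$, and no others. Their degrees are $\alpha_A(y)$ and $\beta_A(y)$, and the degree of each of their neighbours rises from $|V_A|$ to $|V_A|+1$. So the number of edges rises by $M=\sum_{y\in V_b}(\alpha_A(y)+\beta_A(y))$, and the sum of squared degrees rises by
\[
\sum_{y\in V_b}\bigl(\alpha_A(y)^2+\beta_A(y)^2\bigr)+(2|V_A|+1)M .
\]
Constants, sums of coordinates and the squares of these sums span all rational polynomials of degree at most two. For every such polynomial $f$, the signature therefore determines
\begin{equation}\label{eq:quad}
\sum_{y\in V_b}\bigl(f(\alpha(y))+f(\beta(y))\bigr).
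\end{equation}

\emph{Reading admissibility from the signature.} Say that $(x,y)\in V^2$ is \emph{won} by $y$ if it is $\pre$, and by $x$ if it is $\suf$. Let $A=C_i\cup C_j$. The score $s(y)=\alpha_A(y)+\beta_A(y)$ of $y\in V_A$ counts the pairs in $V_A^2$ that it wins, including $(y,y)$. The sum of $\alpha_A(y)\beta_A(y)$ over $V_A$ is the number of allowed words over $V_A$, which is a sum of some of the $T_\mu$. Together with \eqref{eq:quad}, this determines $\sum_{y\in V_A}s(y)^2$.

Suppose $y$ wins a pair against $x\ne y$ although $s(x)\ge s(y)$. Changing the winner raises the sum of squares by $2(s(x)-s(y))+2>0$. So at a maximum, both pairs on any two vertices are won by a vertex of strictly higher score. It follows that
\[
\sum_{y\in V_A}s(y)^2\le\sum_{l=1}^{|V_A|}(2l-1)^2,
\]
with equality exactly when $V_A$ has a linear order in which the later vertex always wins. Keep the signatures that attain equality for all three sets $A$.

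Each remaining $\sigma$ consists of a tournament on $V$, directed from losers to winners and transitive on each $V_{C_i\cup C_j}$, and a free choice of $\pre$ or $\suf$ for each $(y,y)$. For $y\in V_b$, the vectors $\alpha(y),\beta(y)$ are $d(y)$ and $d(y)+\mathbf e_b$ in some order, where $\mathbf e_b$ is a unit vector. On rational polynomials of degree at most two, the map $f(d)\mapsto f(d)+f(d+\mathbf e_b)$ is twice the identity plus a nilpotent map. It is therefore invertible. Choosing $f$ with image $g_b$ turns \eqref{eq:quad} into $\sum_{y\in V_b}g_b(d(y))$.

We can thus select the signatures of the admissible tournaments in polynomial time. Each admissible tournament arises from $2^{|V|}$ maps, all of sign $-1$. Dividing the total by $-2^{|V|}$ solves the problem of Proposition~\ref{prop:adm}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:shift}: Liftable Cases}
\begin{proof}
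The WFOMC is a polynomial in $w,\bar w$ of degree $n^3$, so by interpolation we may assume positive weights. We also assume $n\ge3$.

\emph{No literal repeats a variable.} Let the atoms be $\pS(x_1,x_2,x_3)$ and $\pS(y_1,y_2,y_3)$. Draw an arc from position $i$ to position $j$ if $y_i=x_j$. The three positions split into directed cycles and paths. Suppose $k$ positions lie on cycles. On these positions, the second atom of a ground clause is the image of the first under a permutation $\rho$ of $\Delta^k$, whose orbits have size at most three. On each path, the second atom is the first shifted by one place, with an arbitrary new entry.

If the signs differ, each ground clause is an implication. After three or more steps, the entries on the paths can be arbitrary. So two atoms are forced to be equivalent if their cyclic parts lie in the same orbit of $\rho$, and are unrelated otherwise. The WFOMC is
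\[
\prod_{O}\Bigl(w^{|O|n^{3-k}}+\bar w^{|O|n^{3-k}}\Bigr),
\]
with one factor for each orbit $O$.

If the signs agree, we may take both to be negative. A path with three positions gives a variant of the shift clause, so assume there is none. Group the atoms that differ only on one-position paths. All groups have the same size $M$, and the clause depends only on whether a group contains a true atom. Replace each group by one atom with weights $(w+\bar w)^M-\bar w^M$ and $\bar w^M$.

The ground theory splits into independent parts, one for each orbit of $\rho$. If there is no two-position path, each part has at most three atoms. Otherwise $\rho$ is the identity, and each part is a grounding of the $\FOtwo$ sentence
\[
\forall y\,\bigl(\forall x\,\neg\mathsf R(x,y)\vee\forall x\,\neg\mathsf R(y,x)\bigr).
\]

\emph{Some literal, say the second, repeats a variable.} Call a ground atom \emph{thin} if it mentions at most two individuals, and \emph{wide} otherwise. Using equality, represent the thin atoms by one unary and three binary predicates. Fix the diagonals of the binary predicates to false, which contributes a known nonzero factor.

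The literals share a tuple $\bar v$ of at most two variables. The clause is equivalent to $\forall\bar v\,(A(\bar v)\vee B(\bar v))$, where $A$ and $B$ are the two literals with their other variables universally quantified. The formula $B$ uses at most two variables and only thin atoms. If the first literal also repeats a variable, we already have an $\FOtwo$ sentence.

Otherwise write $A=A_{\rm thin}\wedge A_{\rm wide}$, according to the type of the ground instance. The formula $A_{\rm thin}$ is a conjunction over the three ways of identifying two variables, and each conjunct can be written with two variables and equality. The wide atoms occur only in $A_{\rm wide}$. They are partitioned by the value of $\bar v$, and all nonempty groups have the same size $M$. Let $\omega\in\{w,\bar w\}$ be the weight of an atom that satisfies the first literal. Replace $A_{\rm wide}(\bar v)$ by a fresh atom with weights $\omega^M$ and $(w+\bar w)^M-\omega^M$. A group is empty only when two shared variables are equal. There we fix the fresh atom to true and divide by the resulting known factor. This gives a fixed $\FOtwo$ sentence with equality, whose weights have polynomial bit length.
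\end{proof}

\subsection{Proof of Proposition~\ref{prop:four}}
\begin{proof}
Let the populations have sizes $n$ and $m$. A relation satisfies the clause exactly when its projection to the first three arguments satisfies the shift clause. Each triple of the projection has $2^m-1$ possible nonempty fibres, so the number of models is $J_n(2^m)$. The queries $m=1,\dots,n^3+1$ determine $J_n$, which is $\Pone$-hard to compute by Theorem~\ref{thm:shift}. Membership in $\Pone$ is immediate.
\end{proof}

\end{document}
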